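# Monotone Quasi-Variational Inequalities and Point-Finite Sequences of Slices

Claude

*Autonomous unpublished manuscript*

Let $X$ be a compact convex subset of a locally convex space $E$. We consider generalized quasi-variational inequalities on $X$ whose constraint map is continuous with closed convex values and whose operator is monotone and lower semicontinuous along segments. Shih and Tan solved such problems under an openness hypothesis linking the two maps. For metrizable $E$ we prove that all these problems have nonempty compact solution sets if and only if every point-finite sequence of slices of $X$ has diameters tending to zero. Every infinite-dimensional Banach space contains an infinite-dimensional set with this property. In finite dimensions the property means that $X$ is polyhedral at each non-extreme point, and whenever it fails some problem has no solution. For the weak topology of a Banach space, there is a problem without solution on every $X$ that is not norm compact.

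## 1

Throughout, $E$ is a real locally convex Hausdorff space with dual $E'$, and $X\subseteq E$ is nonempty, compact and convex. (For complex scalars, take real parts.) Call $S:X\to2^X$ *admissible* if it is upper and lower semicontinuous and has nonempty closed convex values. Call $T:X\to2^{E'}$ *admissible* if it is monotone, has nonempty values, and is lower semicontinuous on each segment of $X$ for the topology $\sigma(E',E)$. Put $\operatorname{Fix}S:=\{y:y\in S(y)\}$. The solution set of the generalized quasi-variational inequality is
$$\operatorname{Sol}(S,T):=\{y\in\operatorname{Fix}S:\ \langle u,y-x\rangle\le0\text{ for all }u\in T(y),\ x\in S(y)\}.$$

Shih and Tan [13, Theorem 1] proved that this set is nonempty provided that
$$\Sigma:=\Big\{y\in X:\ \sup_{x\in S(y)}\ \sup_{u\in T(x)}\langle u,y-x\rangle>0\Big\}$$
is open. They verified the proviso when $T$ is lower semicontinuous on all of $X$ for the strong topology [13, Theorem 2].

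The later existence theorems known to us allow more general operators, but each keeps an extra hypothesis on $S$ or $T$. This may be a joint closedness condition (Cubiotti [5], Aussel and Cotrina [1], Cotrina and Zúñiga [4]), interior points in the values of $S$ (Aussel, Cotrina and Iusem [2]), norm-to-weak\* upper semicontinuity of $T$ (Castellani and Giuli [3]), or boundedness of $T$ (Kanzow and Steck [8]). When $S(x)\equiv X$, nothing of the kind is needed. We therefore ask: *for which sets $X$ can the proviso simply be deleted?*

An *affine function* will mean a function $h=\langle u,\cdot\rangle+\gamma$ with $u\in E'$ and $\gamma\in\mathbb R$. A *slice* is a nonempty set $\{h>0\}:=\{a\in X:h(a)>0\}$ with $h$ affine. A sequence of sets is *point-finite* if no point belongs to infinitely many of its terms. We say that a metrizable $X$ has the **slice property** if
$$\operatorname{diam}H_n\to0\quad\text{for every point-finite sequence }(H_n)\text{ of slices of }X.$$
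By compactness, the choice of metric is immaterial.

Theorem 1 shows that, for metrizable $E$, the slice property holds exactly when all solution sets are nonempty and compact. Theorem 2 gives infinite-dimensional examples. Theorem 3 identifies the sets in $\mathbb R^d$ and shows that there the property is necessary for existence alone. Theorem 4 treats weak topologies, and shows that in Theorem 1 it is not enough for $X$ to be metrizable.

Besides Baire's theorem and the Schauder–Tychonoff fixed point theorem, we use the following case of Michael's selection theorem [11].

**Theorem A.** *Let $E$ be metrizable and let $S:X\to2^X$ be lower semicontinuous with nonempty closed convex values. If $x_0\in S(y_0)$, then $S$ has a continuous selection $s$ with $s(y_0)=x_0$.*

## 2

Our first lemma adapts two classical facts: lower semicontinuous monotone maps are single-valued (cf. Kenderov [9]), and Minty's lemma [12].

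**Lemma 1.** *Let $T$ be admissible and $y\in X$.*

(i) *For $v\in\operatorname{span}(X-X)$, the number $\langle Ty,v\rangle:=\langle u,v\rangle$ does not depend on $u\in T(y)$. It is a continuous function of $y$ on each segment.*

(ii) *Let $K\subseteq X$ be convex, $y\in K$ and $u\in E'$. Then $\langle u,a-y\rangle\le\langle Ta,a-y\rangle$ for all $a\in K$ if and only if $\langle u,a-y\rangle\le\langle Ty,a-y\rangle$ for all $a\in K$.*

*Proof.* Let $u_1,u_2\in T(y)$, $a\in X$ and $y_t:=y+t(a-y)$. By monotonicity, the weak\* open set $\{w:\langle w,a-y\rangle<\langle u_1,a-y\rangle\}$ misses $T(y_t)$ for $0<t\le1$. By lower semicontinuity it misses $T(y)$. Exchanging $u_1$ and $u_2$ gives $\langle u_1,a-y\rangle=\langle u_2,a-y\rangle$. Continuity on segments now follows from lower semicontinuity.

In (ii), "if" follows from monotonicity. For "only if", apply the inequality at $y_t$, divide by $t$, and let $t\downarrow0$. $\square$

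Taking $u=0$ and $K=S(y)$, we obtain
$$\operatorname{Sol}(S,T)=\operatorname{Fix}S\setminus\Sigma.\tag{1}$$

Slices give a supply of admissible operators. If $h_n=\langle u_n,\cdot\rangle+\gamma_n$, the sequence $\{h_n>0\}$ is point-finite, and $c_n\ge0$, then
$$a\longmapsto\sum_nc_n\,h_n(a)^+\,u_n\tag{2}$$
is admissible. Indeed, each term is monotone and continuous. Only finitely many terms are nonzero on a given segment, since a slice meeting a segment contains one of its endpoints.

The sufficiency of the slice property rests on the next two lemmas. The first concerns $X$ alone.

**Lemma 2.** *Let $X$ be metrizable with the slice property, and let $x_n\to x$ and $y_n\to y$ in $X$, where $x\ne y$. Let $h_n$ be affine functions with $h_n\ge0$ on $[x_n,y_n]$ and $\varphi(a):=\sup_nh_n(a)<\infty$ for all $a\in X$. Then for each $\varepsilon>0$ there is a convex set $A\subseteq X$ such that*
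$$[x,y]\subseteq\overline A\qquad\text{and}\qquad\limsup_nh_n(a)\ge-\varepsilon\quad\text{for all }a\in A.$$

*Proof.* For infinite $M\subseteq\mathbb N$ put
$$\Lambda(M):=\{(a,r)\in X\times\mathbb R:\ h_n(a)>r\text{ for all but finitely many }n\in M\}.$$
This set is convex and stable under decreasing $r$. Also $\Lambda(M)\subseteq\Lambda(M')$ when $M'\setminus M$ is finite.

**Step 1.** *There is an infinite $M$ such that, with $\Lambda:=\Lambda(M)$,*
$$h_n(a)>r\text{ for infinitely many }n\in M\quad\Longrightarrow\quad(a,r)\in\overline\Lambda.\tag{3}$$

Let $(B_k)$ be a countable base of $X\times\mathbb R$, and let $M_0=\mathbb N$. Choose an infinite $M_k\subseteq M_{k-1}$ with $\Lambda(M_k)\cap B_k\neq\emptyset$ if this is possible, and otherwise put $M_k=M_{k-1}$. Take an infinite $M$ with $M\setminus M_k$ finite for every $k$.

If $(a,r)\in B_k$ satisfies the hypothesis of (3), then the choice was possible at stage $k$, so $\Lambda$ meets $B_k$. This proves (3).

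**Step 2.** *There is a number $R$ with $r<R$ for all $(a,r)\in\overline\Lambda$.*

Assume $\Lambda\ne\emptyset$, and let $C$ be the closure of its projection to $X$. Since $\varphi$ is finite and lower semicontinuous, Baire's theorem gives a nonempty relatively open $V\subseteq C$ on which $\varphi$ is bounded above. Pick $(a_0,r_0)\in\Lambda$ with $a_0\in V$.

Suppose that $(a_j,r_j)\in\Lambda$ and $1\le r_j\to\infty$, and put $t_j=r_j^{-1/2}$. The points $(1-t_j)(a_0,r_0)+t_j(a_j,r_j)$ belong to $\Lambda$. Their first coordinates eventually lie in $V$, and their second coordinates tend to $\infty$. This is impossible, because $r<\varphi(a)$ on $\Lambda$.

**Step 3.** *$(z,0)\in\overline\Lambda$ for every $z\in[x,y]$.*

Suppose this fails for some $z$. We first find an affine $g$ with $g(z)<0$ and $r<g(a)$ for all $(a,r)\in\overline\Lambda$. If $\Lambda=\emptyset$, take $g=-1$. Otherwise separation gives an affine $k$ and a number $\beta$ with $k(z)>0$ and $k(a)+\beta r\le0$ on $\overline\Lambda$. Letting $r\to-\infty$ shows that $\beta\ge0$. Choose $\eta>0$ with $\eta R<k(z)$, and take $g:=(\eta R-k)/(\beta+\eta)$.

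No point $(a,g(a))$ lies in $\overline\Lambda$. By (3), the sets $\{h_n-g>0\}$, $n\in M$, form a point-finite sequence. On the other hand, $g$ is negative at two distinct points of $[x,y]$. For large $n$, the corresponding points of $[x_n,y_n]$ belong to $\{h_n-g>0\}$. This contradicts the slice property.

By Step 3, the set $A:=\{a:(a,-\varepsilon)\in\Lambda\}$ has the required properties. $\square$

The second lemma holds for every $X$, but it uses the metrizability of the ambient space.

**Lemma 3.** *Let $E$ be metrizable, $T$ admissible and $y\in X$. Put*
$$q(a):=\langle Ta,a-y\rangle,\qquad X_y:=\{(1-t)y+ta:\ a\in X,\ 0\le t<1\}.$$
*If $A\subseteq X$ is convex and $q\ge c$ on $A$, then $q\ge c$ on $\overline A\cap X_y$.*

*Proof.* Let $K_1,K_2,\dots$ be the polars of a countable base of neighborhoods of $0$. They are weak\* compact and cover $E'$, and the pairing is jointly continuous on each $K_m\times X$.

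Call $u\in E'$ a *witness* for $w\in X$ if $\langle u,a-w\rangle\le\langle Ta,a-w\rangle$ for all $a\in X$. Let $F_m$ be the set of points having a witness in $K_m$. The sets $F_m$ are closed. They cover $X$, since each element of $T(w)$ is a witness for $w$.

We claim that the restriction of $q$ to $F_m\cap X_y$ is continuous. If $u$ is a witness for $w\in X_y$, then Lemma 1(ii) gives $\langle u,a-w\rangle\le\langle Tw,a-w\rangle$ on $X$. For small $s>0$, both points $w\pm s(w-y)$ lie in $X$. Hence
$$q(w)=\langle u,w-y\rangle.$$
Now let $w_k\to w$ in $F_m\cap X_y$, with witnesses $u_k\in K_m$. Every weak\* cluster point of $(u_k)$ is a witness for $w$. Thus the bounded sequence $q(w_k)=\langle u_k,w_k-y\rangle$ has $q(w)$ as its only cluster point, which proves the claim.

Suppose that $D:=\{w\in\overline A\cap X_y:q(w)<c\}$ is nonempty. Baire's theorem, applied to $\overline D$, gives an index $m$ and an open set $V$ with $\emptyset\ne V\cap D\subseteq F_m$. Fix $w\in V\cap D$, a number $c'\in(q(w),c)$, and points $a_k\in A$ tending to $w$.

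Since $q$ is continuous on segments, there are $w_k\in[w,a_k)$ with $q(w_k)=c'$. These points lie in $\overline A\cap X_y$, hence in $D$, and they tend to $w$. So they eventually lie in $F_m\cap X_y$. The claim now gives $q(w)=c'$, a contradiction. $\square$

**Theorem 1.** *Let $E$ be a metrizable locally convex space and $X\subseteq E$ a nonempty compact convex set. The following are equivalent.*

(a) *$X$ has the slice property.*

(b) *For every admissible $T$, the set $G:=\{(x,y):\langle Ty,y-x\rangle>0\}$ is open in $X\times X$.*

(c) *For all admissible $S$ and $T$, the set $\operatorname{Sol}(S,T)$ is nonempty and compact.*

(d) *For all admissible $S$ and $T$, the set $\Sigma\cap\operatorname{Fix}S$ is open in $\operatorname{Fix}S$.*

*Proof.* **Step 1.** (a) *implies* (b).

Suppose that points $(x_n,y_n)\notin G$ converge to $(x,y)\in G$. Then $x\neq y$. Choose $u_n\in T(y_n)$ and put $h_n(a):=\langle u_n,a-y_n\rangle$, so that $h_n\ge0$ on $[x_n,y_n]$. With $q$ as in Lemma 3, monotonicity gives
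$$h_n(a)\le\langle Ta,a-y_n\rangle\longrightarrow q(a)\qquad(a\in X).$$

Since $\langle Ty,x-y\rangle<0$, Lemma 1(i) gives a point $z=y+t(x-y)$ with $0<t<1$ and $q(z)<0$. Take $0<\varepsilon<-q(z)$, and let $A$ be given by Lemma 2. Then $q\ge\limsup_n h_n\ge-\varepsilon$ on $A$, and $z\in\overline A\cap X_y$. Lemma 3 yields $q(z)\ge-\varepsilon$, a contradiction.

**Step 2.** (b) *implies* (c), *and* (c) *implies* (d).

The set $F:=\operatorname{Fix}S$ is closed. If $y_0\in F$ is not a solution, Theorem A gives a continuous selection $s$ of $S$ with $(s(y_0),y_0)\in G$. Then $(s(y),y)\in G$ for all $y$ in an open neighborhood of $y_0$, and this neighborhood contains no solution. Hence $\operatorname{Sol}(S,T)$ is compact.

Suppose it is empty. Cover $F$ by finitely many such neighborhoods $V_1,\dots,V_n$, with selections $s_1,\dots,s_n$. Put $V_0:=X\setminus F$, and let $s_0$ be any continuous selection. If $(\beta_i)$ is a partition of unity subordinate to $(V_i)$, then $s:=\sum_i\beta_is_i$ is a continuous selection of $S$, and
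$$\langle Ty,y-s(y)\rangle>0\qquad(y\in F).$$
But $s$ has a fixed point, which must lie in $F$. This contradiction proves (c). By (1), (c) implies (d).

**Step 3.** (d) *implies* (a).

Suppose (a) fails. After passing to a subsequence, we have a point-finite sequence of slices $H_n=\{h_n>0\}$, where $h_n=\langle u_n,\cdot\rangle+\gamma_n$, and points $x_n,y_n\in H_n$ with
$$h_n(y_n)\le h_n(x_n),\qquad x_n\to x,\qquad y_n\to y\ne x.$$
Discard finitely many terms so that $y$ lies in no $H_n$. Moving $y_n$ slightly towards $y$, arrange that $0<h_n(y_n)<h_n(x_n)$. Pass to a further subsequence with $y_n\notin H_m$ for $m>n$. The points $y,y_1,y_2,\dots$ are then distinct.

Choose $p\in E'$ with $\langle p,y-x\rangle>0$, and put
$$Ta:=p+\sum_nc_nh_n(a)^+u_n.$$
This is admissible by (2), and $Ty=p$. The number $\langle Ty_n,x_n-y_n\rangle$ depends only on $c_1,\dots,c_n$, and the coefficient of $c_n$ is positive. We may therefore choose the $c_n\ge0$ successively so that all these numbers are nonnegative.

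By Dugundji's extension theorem [6] there is a continuous $\rho:X\to X$ with $\rho(y_n)=x_n$ and $\rho(y)=x$. The map $S(a):=[a,\rho(a)]$ is admissible and $\operatorname{Fix}S=X$. Each $y_n$ is a solution, while $y$ is not. By (1), $\Sigma$ is not open. $\square$

Step 2 is a selection argument of the kind used by Cubiotti [5], who assumed the openness of $G$ in $\mathbb R^d$. As there, upper semicontinuity of $S$ serves only to make $\operatorname{Fix}S$ closed. Step 1 of Lemma 2 imitates the classical proof of the sequential compactness of Kuratowski convergence.

Theorem 1 is not explained by any automatic boundedness of $T$. By Choquet's lemma, slices form a neighborhood base at each extreme point. Hence every $X$ that is not a polytope has infinitely many pairwise disjoint slices $H_n$, and (2) with large $c_n$ gives an unbounded admissible operator.

The same observation, applied to the slices $H_n\times Y$, shows that a product $X\times Y$ with neither factor a singleton can have the slice property only if both factors are polytopes. This excludes the Hilbert cube. Nevertheless, infinite-dimensional examples exist.

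**Theorem 2.** *Every infinite-dimensional Banach space contains an infinite-dimensional norm compact convex set with the slice property.*

*Proof.* For $a\in\ell^\infty$ let $Q(a):=\sum_{k\ge1}2^{-k}a_k^2$, and put
$$X_0:=\{a\in\ell^\infty:\ \|a\|_\infty+Q(a)\le1\}.$$
Give $\ell^\infty$ the topology $\sigma(\ell^\infty,\ell^1)$. On bounded sets this is the topology of coordinatewise convergence, and $Q$ is continuous there. So $X_0$ is compact, convex and metrizable. It contains $[-\frac12,\frac12]^{\mathbb N}$.

**Step 1.** *$X_0$ has the slice property.*

Suppose that the slices $H_n=\{a\in X_0:\langle u_n,a\rangle>\gamma_n\}$, $u_n\in\ell^1$, are point-finite and contain points $x_n\to x$ and $y_n\to y\ne x$. The midpoints $z_n\in H_n$ converge to a point $z$, and
$$\|z_n\|_\infty+Q(z_n)\le1-\tfrac14Q(x_n-y_n).$$
Passing to a subsequence, assume $\|z_n\|_\infty\to\rho$. Then $\|z\|_\infty\le\rho$ and $\rho+Q(z)<1$. Only finitely many $u_n$ vanish, so we may also assume that $\|u_n\|_1=1$ and that $u_n\to u\in\ell^1$ coordinatewise.

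Choose first $\eta>0$ and then $N$ so that, with $z':=z+\eta\operatorname{sgn}u$,
$$\rho+\eta+Q(z')+2^{-N}\le1,\qquad\sum_{k>N}|u(k)|\le\eta/4.$$
As in the gliding hump proof of Schur's theorem, after passing to a subsequence we have $\|u_n-u-w_n\|_1\to0$, where the $w_n$ are supported on pairwise disjoint finite sets $J_n\subseteq(N,\infty)$. Define
$$a_k:=\begin{cases}z'_k,&k\le N,\\(\rho+\eta)\operatorname{sgn}w_n(k),&k\in J_n,\\0,&\text{otherwise.}\end{cases}$$
Then $\|a\|_\infty\le\rho+\eta$ and $Q(a)\le Q(z')+2^{-N}$, so $a\in X_0$. Moreover,
$$\langle u,a-z\rangle\ge\eta\|u\|_1-\eta/2,\qquad\langle w_n,a-z_n\rangle\ge\eta\|w_n\|_1-o(1).$$
Since $\langle u,z-z_n\rangle\to0$ and $\|u\|_1+\|w_n\|_1\ge1-o(1)$, we get $\langle u_n,a-z_n\rangle\ge\eta/2-o(1)$. Thus $a\in H_n$ for all large $n$, a contradiction.

**Step 2.** *$X_0$ has a copy in the given space.*

Take a basic sequence $(v_k)$ with $\sum\|v_k\|<\infty$. The map $a\mapsto\sum a_kv_k$ is an affine homeomorphism of $X_0$ onto a norm compact convex set $X$. For each continuous linear functional $u$, the sequence $(\langle u,v_k\rangle)$ belongs to $\ell^1$. So slices of $X$ pull back to slices of $X_0$, and $X$ has the slice property. $\square$

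## 3

Step 3 of Theorem 1 destroys the compactness of the solution set. To destroy existence, we replace the sequence of segments by a path.

**Lemma 4.** *Let $0,e\in X$ with $e\ne0$, and let $b:[0,1]\to X$ be continuous with $b(0)=0$. Let $T$ be admissible and suppose that*

(i) *$\langle T(re),e\rangle>0$ for $0<r\le1$;*

(ii) *$\langle Tw,e-b(t)\rangle<0$ whenever $w=(1-r)b(t)+re$, $0<t\le1$ and $0\le r\le\frac12$.*

*Then $\operatorname{Sol}(S,T)=\emptyset$ for some admissible $S$ whose values are segments.*

*Proof.* Choose $p\in E'$ with $\langle p,e\rangle=1$, and $t_0\in(0,1]$ with $\langle p,b(t)\rangle\ge-\frac12$ on $[0,t_0]$. Put
$$\tau(a):=t_0\min\{1,(1-4\langle p,a\rangle)^+\},\qquad S(a):=[b(\tau(a)),e].$$
Suppose $y$ is a solution, and write $t=\tau(y)$ and $y=(1-r)b(t)+re$.

If $t=0$, testing with $x=0$ and using (i) gives $y=0$, whence $\tau(y)=t_0>0$. If $t>0$, testing with $x=e$ and using (ii) gives $r>\frac12$. Then $\langle p,y\rangle>\frac14$, whence $\tau(y)=0$. Both cases are contradictory. $\square$

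A set $X\subseteq\mathbb R^d$ is *polyhedral at* $z$ if some neighborhood of $z$ in $X$ is a polytope. Equivalently, the cone $C_z:=\bigcup_{\lambda\ge0}\lambda(X-z)$ is finitely generated. In that case $X$ coincides with $z+C_z$ near $z$.

**Theorem 3.** *For a nonempty compact convex set $X\subseteq\mathbb R^d$, the following are equivalent.*

(a) *$X$ has the slice property.*

(b) *$\operatorname{Sol}(S,T)\ne\emptyset$ for all admissible $S$ and $T$.*

(c) *$X$ is polyhedral at each of its non-extreme points.*

*If they fail, then* (b) *fails with $T$ single-valued and strongly monotone and with $S$ segment-valued.*

*Proof.* Theorem 1 shows that (a) implies (b).

Assume (c), and let slices $H_n$ contain points $x_n\to x$ and $y_n\to y\ne x$. Some polytope $P\subseteq X$ is a neighborhood of $(x+y)/2$ in $X$. For large $n$ the slice $H_n$ meets $P$, so it contains a vertex of $P$. Hence $(H_n)$ is not point-finite, and (a) holds.

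Now suppose that (c) fails. Among the non-extreme points $z$ at which $X$ is not polyhedral, choose one for which the subspace $L:=C_z\cap(-C_z)$ has the largest dimension. We may assume that $z=0$ and that $X$ has interior points. Write $C:=C_0$.

**Step 1.** *If $v\in C\setminus L$, then $X$ is polyhedral at $w=sv$ for small $s>0$, and $C\subseteq C_w$. Moreover, $C$ is not closed.*

Take $s$ so small that $2w\in X$. Then $w$ is not extreme, and $C_w=C+\mathbb Rv$ contains the subspace $L+\mathbb Rv$. The first assertion follows from the choice of $z$.

Since $X\subseteq C\subseteq C_w=w+C_w$, the cone $C$ coincides with the polyhedral cone $C_w$ near $w$, and hence near $v$. Suppose $C$ were closed. Then $C=L+C'$, where $C':=C\cap L^\perp$ is either $\{0\}$ or a cone with a compact base. Such a base coincides with a polyhedron near each of its points, so it has finitely many extreme points. Thus $C$ would be finitely generated, contrary to the choice of $z$.

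**Step 2.** *There are a continuous path $b:[0,1]\to X$ with $b(0)=0$ and functionals $u_t$, $0<t\le1$, vanishing on $L$, such that as $t\downarrow0$*
$$\langle u_t,b(t)\rangle\to1,\qquad\langle u_t,a\rangle\to-\infty\quad(a\in X\setminus L).$$

Take $v\in\overline C\setminus C$ and $o\in\operatorname{int}X$. For $t>0$, the vector $v+to$ is a nonzero interior point of $C$. The gauge $\mu$ of $X$ is continuous and positive on $\operatorname{int}C$. Since $X$ is closed and $v\notin C$, we have $\mu(v+to)\to\infty$ as $t\downarrow0$. Thus
$$b(t):=\frac{v+to}{\mu(v+to)}$$
is a continuous path in the boundary of $X$ that tends to $0$.

Let $\ell_t\ne0$ attain its maximum over $X$ at $b(t)$. This maximum is positive because $b(t)\in\operatorname{int}C$, and we normalize it to be $1$.

Given $a\in X\setminus L$, take $w=sa$ as in Step 1. There is $\delta>0$ with $w+\delta b(t)/|b(t)|\in X$ for all $t>0$. Hence
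$$\langle\ell_t,w\rangle\le1-\delta/|b(t)|\to-\infty.$$
The restrictions $\ell_t|_L$ are bounded, since $X\cap L$ is a neighborhood of $0$ in $L$. We may therefore take $u_t:=\ell_t\circ(I-\pi)$, where $\pi$ is the orthogonal projection onto $L$.

**Step 3.** *Construction of $T$.*

After restricting and rescaling the parameter, $\langle u_t,b(t)\rangle>0$ on $(0,1]$. Cover $(0,1]$ by compact intervals $I_n\subseteq(0,1]$, with points $t_n\in I_n$ tending to $0$, so that $u_n:=u_{t_n}$ is positive on $b(I_n)$. This is done by covering each $[2^{-k-1},2^{-k}]$ with finitely many intervals.

By Step 2 the slices $\{u_n>0\}$ are point-finite. Hence, for any $c_n\geq0$,
$$Ta:=a+\sum_nc_n\langle u_n,a\rangle^+u_n$$
is admissible and strongly monotone. Since $0$ is not extreme, there is a nonzero $e\in X\cap L$. Then $T(re)=re$, so condition (i) of Lemma 4 holds. For $t\in I_n$ and $w$ as in condition (ii),
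$$\langle Tw,e-b(t)\rangle\le(\operatorname{diam}X)^2-\tfrac12c_n\min_{s\in I_n}\langle u_n,b(s)\rangle^2.$$
This is negative when $c_n$ is large enough, and Lemma 4 completes the proof. $\square$

The second half of Step 1 localizes an idea of Klee [10], who related polyhedrality to the closedness of the cones $C_z$. Theorem 3 may be compared with the theorem of Gale, Klee and Rockafellar [7] on upper semicontinuity of convex functions, where polyhedrality is needed at every point. Here the extreme points are exempt, which gives a larger class.

**Corollary 1.** *Let $X\subseteq\mathbb R^d$ be a nonempty compact convex set that has dimension at most two, or is a finite intersection of polytopes and strictly convex bodies. Then $\operatorname{Sol}(S,T)$ is nonempty and compact for all admissible $S$ and $T$.*

Dimension three is the first in which existence can fail. Here is an explicit case. Let
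$$X=\{a\in\mathbb R^3:\ a_1^2\le a_2\le1,\ 0\le a_3\le1\},\qquad f(a)=a_3+2\Big(\big(a_1^2/a_2-\tfrac12\big)^+\Big)^2,$$
where the quotient is read as $0$ on the edge $a_2=0$. Put $T=\nabla f$ off this edge and $T=(0,0,1)$ on it. Then $T$ selects subgradients of the convex function $f$. It is continuous on segments, being constant near any endpoint that lies on the edge. Let
$$S(a)=[(t,t^2,0),(0,0,1)],\qquad t=(1-4a_3)^+.$$
A solution $a$ would minimize $f$ on $S(a)$. For $t>0$ the minimizer has $a_3=\frac14$, which forces $t=0$. For $t=0$ it has $a_3=0$, which forces $t=1$.

## 4

We now turn to weak topologies, for which Lemma 3 is not available. Here operators can be built from sequences of slices that need not be point-finite.

**Theorem 4.** *Let $E$ be a Banach space with its weak topology, or the dual of a separable Banach space with its weak\* topology. Let $X\subseteq E$ be compact and convex but not norm compact. Then $\operatorname{Sol}(S,T)=\emptyset$ for some admissible segment-valued $S$ and some single-valued, bounded, norm-to-norm continuous monotone $T$.*

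*Proof.* In both cases $X$ is norm bounded and sequentially compact, and $E'$ is a Banach space that norms $E$. There is a sequence in $X$ that converges in $E$ but stays away from its limit in norm. After a translation and a dilation, we may assume that $X$ lies in the unit ball, that $a_n\to0$ in $X$, and that $\inf_n\|a_n\|>0$. Fix a nonzero $e\in X$ and $p\in E'$ with $\langle p,e\rangle=1$.

**Step 1.** *There are a continuous path $b:[0,1]\to X$ with $b(0)=0$, a number $\delta>0$, and $u_n\in E'$ such that*
$$\|u_n\|\le1,\qquad\langle u_n,e\rangle=0,\qquad\sup_n\langle u_n,b(t)\rangle\ge\delta\quad(0<t\le1).$$

Take $v_n\in E'$ of norm one with $\langle v_n,a_n\rangle\ge\|a_n\|/2$, and put
$$u_n:=\frac{v_n-\langle v_n,e\rangle p}{1+\|p\|}.$$
Since $a_n\to0$ in $E$, after passing to a subsequence we have, for some $c\in(0,1]$,
$$\langle u_n,a_n\rangle\ge c,\qquad\langle u_n,a_{n+1}\rangle\ge-c^2/8.$$
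Let $b(0)=0$ and $b(1/n)=a_n$, and interpolate affinely. This path is continuous by local convexity.

Write $b(t)=sa_n+(1-s)a_{n+1}$. If $s\ge c/4$, then $\langle u_n,b(t)\rangle\ge c^2/8$. Otherwise $\langle u_{n+1},b(t)\rangle\ge(1-s)c-s\ge c/2$. So $\delta=c^2/8$ will do.

**Step 2.** *Construction of a monotone operator.*

For $a\in E$ let $m_0(a):=0$ and
$$m_n(a):=\max\{m_{n-1}(a),\langle u_n,a\rangle\},\qquad d_n:=m_n-m_{n-1},\qquad m:=\sup_nm_n=\sum_nd_n.$$
Define
$$Ra:=\sum_nd_n(a)\,u_n.$$
The series converges absolutely in $E'$, and $\|Ra\|\le m(a)\le\|a\|$. The functions $m_n$ and $m$ are Lipschitz for the norm. By Dini's theorem the series converges uniformly on norm compact sets, so $R$ is norm-to-norm continuous.

Put $g_n(a):=m_n(a)-\langle u_n,a\rangle$. Then $d_n\ge0$, $g_n\ge0$ and $d_ng_n=0$. Consequently, for all $a,a'$,
$$(d_n(a)-d_n(a'))(g_n(a)-g_n(a'))\le0.$$
With $\Delta_n:=m_n(a)-m_n(a')$, this reads
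$$(d_n(a)-d_n(a'))\langle u_n,a-a'\rangle\ge(\Delta_n-\Delta_{n-1})\Delta_n\ge\tfrac12(\Delta_n^2-\Delta_{n-1}^2).$$
Summing over $n$ gives
$$\langle Ra-Ra',a-a'\rangle\ge\tfrac12\,(m(a)-m(a'))^2.\tag{4}$$
In particular, $R$ is monotone.

**Step 3.** *Lemma 4 applies to $T:=p+\lambda R$ for large $\lambda$.*

The map $R$ is positively homogeneous, and $R(a+re)=Ra$ and $\langle Ra,e\rangle=0$. So $T(re)=p$, which gives (i). For $w$ as in (ii) we have $Rw=(1-r)Rb(t)$. Using (4) with $a'=0$, we obtain
$$\langle Tw,e-b(t)\rangle\le2\|p\|-\tfrac14\lambda\delta^2,$$
which is negative for large $\lambda$. $\square$

The running maxima $m_n$ and the relation $d_ng_n=0$ are the discrete form of Skorokhod's reflection problem [14].

Kanzow and Steck [8, Theorem 4.4] obtain solutions on weakly compact sets for bounded pseudomonotone operators when $S$ is weakly Mosco-continuous. Theorem 4 shows that mere continuity of $S$ for the weak topology is insufficient on every weakly compact convex set that is not norm compact.

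On a norm compact set, the weak and norm topologies give the same admissible pairs. Theorems 1 and 4 therefore combine as follows.

**Corollary 2.** *Let $E$ be a Banach space with its weak topology, and let $X\subseteq E$ be nonempty, compact and convex. Then $\operatorname{Sol}(S,T)$ is nonempty and compact for all admissible $S$ and $T$ if and only if $X$ is norm compact and has the slice property.*

The set $X_0\subseteq\ell^\infty$ in the proof of Theorem 2 is not norm compact. So the answer to our question depends on the ambient space, and not only on the affine and topological structure of $X$.

**Corollary 3.** *There are affinely homeomorphic compact convex sets $X\subseteq(\ell^2,\|\cdot\|)$ and $X_0\subseteq(\ell^\infty,\sigma(\ell^\infty,\ell^1))$, both with the slice property, such that every admissible pair on $X$ has a solution while some admissible pair on $X_0$ has none.*

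One question remains open. For an infinite-dimensional $X$ in a metrizable space, we do not know whether nonemptiness of all the sets $\operatorname{Sol}(S,T)$, without their compactness, already implies the slice property.

## References

1. D. Aussel and J. Cotrina, Quasimonotone quasivariational inequalities: existence results and applications, *J. Optim. Theory Appl.* **158** (2013), 637–652.
2. D. Aussel, J. Cotrina and A. Iusem, An existence result for quasi-equilibrium problems, *J. Convex Anal.* **24** (2017), 55–66.
3. M. Castellani and M. Giuli, A continuity result for the adjusted normal cone operator, arXiv:2301.11957.
4. J. Cotrina and J. Zúñiga, Quasi-equilibrium problems with non-self constraint map, arXiv:1803.03707.
5. P. Cubiotti, Existence of solutions for lower semicontinuous quasi-equilibrium problems, *Comput. Math. Appl.* **30** (1995), 11–22.
6. J. Dugundji, An extension of Tietze's theorem, *Pacific J. Math.* **1** (1951), 353–367.
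7. D. Gale, V. Klee and R. T. Rockafellar, Convex functions on convex polytopes, *Proc. Amer. Math. Soc.* **19** (1968), 867–873.
8. C. Kanzow and D. Steck, Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods, arXiv:1810.00406.
9. P. Kenderov, Semi-continuity of set-valued monotone mappings, *Fund. Math.* **88** (1975), 61–69.
10. V. Klee, Some characterizations of convex polyhedra, *Acta Math.* **102** (1959), 79–107.
11. E. Michael, Continuous selections I, *Ann. of Math.* **63** (1956), 361–382.
12. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
13. M.-H. Shih and K.-K. Tan, Generalized quasi-variational inequalities in locally convex topological vector spaces, *J. Math. Anal. Appl.* **108** (1985), 333–343.
14. A. V. Skorokhod, Stochastic equations for diffusion processes in a bounded region, *Theory Probab. Appl.* **6** (1961), 264–274.
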